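\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Phib}{\bar\Phi}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Lhat}{\widehat L}
\newcommand{\Ghat}{\widehat G}
\newcommand{\one}{\mathbf 1}
\newcommand{\bstar}{\beta_\ast}

\title{Which laws the false discovery proportion can follow\\ under correlated noise, and which it cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When test statistics are correlated, the false discovery proportion (FDP) of the Benjamini--Hochberg
(BH) procedure varies widely between data sets, and its limiting law has been found one model at a
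time. We ask which laws are possible when the signals are sparse and \emph{nothing} is assumed about
the correlation matrix of the Gaussian noise. They all belong to one family. Along a subsequence, and
for all but countably many exponents $\beta$, the realized inflation of the null tail at level
$p^{-\beta}$ converges to the total mass $Z_\beta$ of a Gaussian multiplicative chaos. With
$p^{1-\beta}$ detectable signals among $p$ tests, the FDP at level $\alpha$ is asymptotically
$\alpha Z_\beta$, except on an event of probability at most $e\alpha$ on which it tends to one. The
chaos is in general not the one built from the limiting covariance. It is driven by an independent
Gaussian field for each Hermite mode of the noise, and the covariance of the $l$-th field is the
$l$-th local cumulant of the scaled correlations $2\rho_{ij}\log p$. It follows that $Z_\beta$ is
either constant or has moments that grow at least as fast as those of a lognormal variable, which
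excludes gamma, Poisson and nondegenerate bounded limits. Overlapping gene modules give a lognormal
law, and $1/f$ noise gives a power tail.
\end{abstract}

\section{Introduction}

Consider $p$ statistics $z_j=\theta_j+\varepsilon_j$ whose noise is centred Gaussian with correlation
matrix $\Sigma_p=(\rho_{ij})$, and apply BH \citep{bh1995} at level $\alpha\in(0,1)$ to the $p$-values
$2\Phib(|z_j|)$. The mean of the FDP can exceed $\alpha$ \citep{dobriban2026}, even by an unbounded
factor as $\alpha\to0$ \citep{lei2026}, but it is always $O(\alpha\log(1/\alpha))$ \citep{wei2026}.
The FDP of a single data set depends on the realized distribution of the noise
\citep{efron2007,schwartzman2011}, through the tail inflation
\[
\Lhat(t)=\frac{\#\{j:2\Phib(|\varepsilon_j|)\le t\}}{pt}.
\]
\citet{sun2026} expresses the FDP through this curve, restricted to the nulls, and expands it in
Hermite modes. This gives the mean and the standard deviation of the FDP under weak factor correlation
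when a positive fraction of the hypotheses is rejected. The sparse regime is left open there.

At a small level $t$ the $l$-th mode is amplified by about $\{2\log(1/t)\}^{l/2}$, so all the modes can
matter at once. We take the inverse view and ask which limit laws $\Lhat(t)$ can have as $\Sigma_p$
ranges over all correlation matrices. For arbitrarily dependent uniform $p$-values, every law on
$[0,\infty)$ with mean at most one is possible. Gaussian noise, despite its $\binom p2$ free
parameters, turns out to be far more rigid. We prove the following.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Every sequence of correlation matrices has a subsequential limit, made of a local law of the
  scaled correlations and a critical exponent for each test (Section~\ref{sec:object}).
\item Each cumulant of the local law is a positive semidefinite kernel. It is the covariance of a
  Gaussian field that arises as a limit of polynomials in the noise (Proposition~\ref{prop:fields}).
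\item For all but countably many $\beta$, $\Lhat(p^{-\beta})$ converges to the mass of the
  multiplicative chaos of these fields (Theorem~\ref{thm:chaos}). No factor structure, decay, moment
  or eigenvalue condition is assumed, and the exceptional exponents cannot be dispensed with.
\item The same chaos describes the FDP of BH with sparse signals (Theorem~\ref{thm:fdp}).
\end{enumerate}

Earlier limit theorems for the FDP assume exchangeability, a factor model or weak dependence
\citep{finner2007,fan2012,delattre2016,kluger2021}. \citet{azriel2015} treat general correlation at
fixed $t$, and the role of correlations of order $1/\log p$ in the tails goes back to
\citet{mittal1975}. Multiplicative chaos is due to \citet{kahane1985}. Exceedance counts are known to
converge to it for logarithmically correlated fields \citep{biskup2019,junnila2022}. The closest
general result is the approximation theorem of \citet{shamov2016}, which concerns exponentials of
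Gaussian fields and assumes uniform integrability and convergence in measure of the covariance
kernels. We assume neither, and without the second the covariance of the limit changes. Lognormal
limits with such a changed variance are known for particular disordered systems
\citep{aizenman1987,caravenna2017}.

The proofs borrow graph limits from \citet{lovasz2010} and the use of symmetric convex sublevel sets
from \citet{wei2026}. The plan of finding Gaussian statistics that explain a whole second moment is
that of small subgraph conditioning \citep{janson1995}. All proofs are in Appendix~\ref{app:proofs}.

\section{The limit of a sequence of correlation matrices}\label{sec:object}

Write $\varepsilon_j=b_j^\top g$ with unit vectors $b_j$ and $g\sim N_p(0,I)$, and put
$c=\sqrt{2\log p}$. A \emph{signed test} is a pair $x=(j,\sigma)$ with $\sigma=\pm1$. Let
\[
\varepsilon_x=\sigma\varepsilon_j,\qquad h_x=c\,\sigma b_j,\qquad K_p(x,y)=h_x^\top h_y,
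\]
so that the entries of $K_p$ are the numbers $\pm2\rho_{ij}\log p$. Given an ordering of the signed
tests, we represent them by consecutive intervals of length $1/(2p)$. These objects then become step
functions on $[0,1]$ or $[0,1]^2$, and $|S|$ denotes the Lebesgue measure of a set $S$. Define
\[
N_u(S)=\frac1{\Phib(u)}\int_S\one\{\varepsilon_x\ge u\}\,dx,\qquad
M_\gamma=\int_0^1e^{\gamma h_x^\top g-\gamma^2c^2/2}\,dx .
\]
Then $\E N_u(S)=|S|$, and $\Lhat(t)=N_{c_t}([0,1])$ with $c_t=\Phib^{-1}(t/2)$.

Each $M_\gamma$ is an even convex function of $g$ with mean one. Fix weights $\omega_\gamma>0$, indexed
by the positive rationals and summing to one. For rational $\gamma>0$ and integer $B\ge2$, let
\[
A_B=\Big\{g:\sum_{\gamma'}\omega_{\gamma'}M_{\gamma'}\le B\Big\},\qquad
S_p(\gamma,B)=\big\{x:\P(g+\gamma h_x\in A_B)\ge1/B\big\}.
\]
The set $A_B$ is symmetric and convex, with probability at least $1-1/B$. A test belongs to
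$S_p(\gamma,B)$ if it can be raised by $\gamma c$, dragging its correlated neighbours along, and still
leave some chance that the data set looks ordinary.

\begin{lemma}\label{lem:good}
$S_p(\gamma,B)$ decreases in $\gamma$ and increases in $B$. Let $S_p=S_p(\gamma_0,B)$. There is a
constant $C$, depending only on $\gamma_0$ and $B$, such that:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\iint_{S_p^2}\exp(\gamma_0^2|K_p|/4)\le C$.
\item For $0<\gamma<\gamma_0$ and every Borel set $E$,
  $\int_{S_p}\P(g+\gamma h_x\in E)\,dx\le C\,\P(g\in E)^{1-\gamma/\gamma_0}$.
\item If $u\ge\gamma_0c+1$, then $\E\min\{1,N_u([0,1]\setminus S_p)\}\le3/B$.
\end{enumerate}
\end{lemma}

This lemma is what replaces assumptions on $\Sigma_p$. The tests in $S_p$ automatically satisfy a
moment condition, and the others contribute little to the tail beyond $\gamma_0c+1$.

The cut norm of a kernel is $\|D\|_\square=\sup_{|f|,|f'|\le1}|\iint D(x,y)f(x)f'(y)\,dx\,dy|$. We call
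a sequence $(\Sigma_p)$ \emph{convergent} if the signed tests can be ordered so that
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item each $S_p(\gamma,B)$ converges in measure to a set $S(\gamma,B)$;
\item there is a probability kernel $\mu_{xy}$ on $[-\infty,\infty]$ such that
  $\psi(K_p(x,y))\to\int\psi\,d\mu_{xy}$ in cut norm for every $\psi\in C[-\infty,\infty]$.
\end{enumerate}

\begin{lemma}\label{lem:compact}
Every sequence of correlation matrices with $p\to\infty$ has a convergent subsequence.
\end{lemma}

From now on $(\Sigma_p)$ is convergent. The \emph{local law} $\mu_{xy}$ is the distribution of the
scaled correlation between a test near $x$ and a test near $y$. Define the \emph{critical exponent}
and the set of surviving tests by
\[
\bstar(x)=\sup\{\gamma^2:x\in S(\gamma,B)\text{ for some }B\},\qquad
\Omega_\beta=\{x:\bstar(x)>\beta\},
\]
with $\sup\emptyset=0$. Call $\beta>0$ \emph{exceptional} if $|\{\bstar=\beta\}|>0$. At most countably
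many exponents are exceptional.

\begin{lemma}\label{lem:crit}
(a) If $M_{\sqrt\beta}$ is uniformly integrable in $p$, and in particular if
$p^{-2}\sum_{i,j}p^{2\beta|\rho_{ij}|}$ is bounded, then $\bstar\ge\beta$ almost everywhere.
(b) $|\Omega_0|>0$ if and only if there are $a>0$ and sets $J_p\subset\{1,\dots,p\}$ such that
$\liminf\#J_p/p>0$ and $p^{-2}\sum_{i,j\in J_p}p^{a|\rho_{ij}|}$ is bounded.
\end{lemma}

\section{The Hermite modes as Gaussian fields}\label{sec:fields}

By Lemma~\ref{lem:good}(a) and (ii), $\iint_{S^2}\int e^{\gamma^2|k|/4}\mu_{xy}(dk)\,dx\,dy<\infty$ for
$S=S(\gamma,B)$. So the $l$-th cumulant $\kappa_l(x,y)$ of $\mu_{xy}$ exists almost everywhere on
$\Omega_0^2$, and it lies in $L^q(S^2)$ for all $q<\infty$.

The Hermite coefficients $p^{-1}\sum_j\mathrm{He}_l(\varepsilon_j)$ are built from the moment tensors of
the vectors $b_j$. They are uncorrelated, but in general neither independent nor Gaussian. If the
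moment tensors are replaced by cumulant tensors, computed within small groups of similar tests, the
coefficients acquire both properties in the limit.

\begin{proposition}\label{prop:fields}
There are functions $e_{li}$ on $\Omega_0$ and polynomials $\zeta^p_{li}(g)$, where $l\ge1$ and $i$
runs through an initial segment of $\{1,2,\dots\}$ depending on $l$, such that:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every $S=S(\gamma,B)$, $e_{li}\in L^2(S)$ and $\kappa_l(x,y)=\sum_ie_{li}(x)e_{li}(y)$ in
  $L^2(S^2)$.
\item $\zeta^p=(\zeta^p_{li})$ converges in law to a family $\zeta=(\zeta_{li})$ of independent $N(0,1)$
  variables.
\item If $x,y$ are uniform on $\Omega_0$ and $x,y,g$ are independent, then in probability, uniformly
  for $a,a'$ in bounded sets,
  \[
  \zeta^p_{li}(g+ah_x+a'h_y)-\zeta^p_{li}(g)\ \to\ \{a^le_{li}(x)+a'^{\,l}e_{li}(y)\}/\sqrt{l!}.
  \]
\end{enumerate}
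\end{proposition}

For $\beta>0$ let $Y_m(x)$ be the vector with coordinates $\beta^{l/2}e_{li}(x)/\sqrt{l!}$ for
$l,i\le m$, and zero coordinates otherwise.

\begin{lemma}\label{lem:kernel}
For every $\beta>0$, as $m\to\infty$, in measure on $\Omega_\beta^2$,
\begin{equation}\label{eq:kernel}
Y_m(x)^\top Y_m(y)\ \to\ C_\beta(x,y):=\sum_{l\ge1}\frac{\beta^l}{l!}\,\kappa_l(x,y)
=\log\int e^{\beta k}\,\mu_{xy}(dk)<\infty.
\end{equation}
\end{lemma}

The kernel $\kappa_1$ is the weak limit of the scaled covariance, and its field plays the part of the
common factors. The field with kernel $\kappa_2$ is a local version of the dispersion variate of
\citet{efron2007}. The higher fields record features of the correlations that neither of these sees.

\section{The large-$p$ limit under arbitrary correlation}\label{sec:limit}

The total mass of the Gaussian multiplicative chaos on $\Omega_\beta$ with covariance $C_\beta$ is the
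almost sure limit of a nonnegative martingale:
\begin{equation}\label{eq:Z}
Z_\beta=\lim_{m\to\infty}\int_{\Omega_\beta}\exp\big\{Y_m(x)^\top\zeta-\tfrac12|Y_m(x)|^2\big\}\,dx .
\end{equation}

\begin{theorem}[Chaos limit]\label{thm:chaos}
Let $(\Sigma_p)$ be any convergent sequence, let $\beta>0$ be non-exceptional, and let
$t_p=p^{-\beta+o(1)}$. Then \eqref{eq:Z} converges in $L^1$, so that $\E Z_\beta=|\Omega_\beta|$, and
\[
\big(\Lhat(t_p),\,\zeta^p\big)\ \to\ \big(Z_\beta,\,\zeta\big)\quad\text{in law}.
\]
\end{theorem}

Since $Z_\beta$ is a function of $\zeta$, the convergence holds jointly for finitely many sequences
$t_p$. In particular, $\Lhat(t_p)-\Lhat(t_p')\to0$ in probability when $t_p$ and $t_p'$ have the same
non-exceptional exponent.

Correlation thus acts on the tail in two ways only. It removes the tests outside $\Omega_\beta$, whose
share of the mean of $\Lhat$ is carried by data sets of vanishing probability. And it multiplies the
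contribution of the remaining tests by the normalized exponential of a Gaussian field.

\begin{corollary}[Possible and impossible laws]\label{cor:laws}
Let $\beta$ be non-exceptional. If $\mu_{xy}=\delta_0$ almost everywhere on $\Omega_\beta^2$, then
$Z_\beta$ is the constant $|\Omega_\beta|$. Otherwise there is $\delta>0$ such that
$\E Z_\beta^n\ge e^{\delta n^2}$ for all large $n$.
\end{corollary}

So a limit that fluctuates at all has $\E\exp(Z_\beta^a)=\infty$ for every $a>0$. For instance, a
negative binomial model for the exceedance count, such as that of \citet{schwartzman2011},
corresponds at large counts to a gamma law for $\Lhat$. It can match two moments, but no sequence of
correlation matrices has it as a limit at a non-exceptional exponent.

\section{The FDP of BH with sparse signals}\label{sec:fdp}

Let $p_1=\#\{j:\theta_j\ne0\}$ and $\pi_1=p_1/p$. Let $\Ghat$ be the empirical CDF of the $p$-values.
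BH rejects those below or at $\tau=\sup\{t:\alpha\Ghat(t)\ge t\}$, and there are $p\tau/\alpha$ of them
\citep[Lemma~1]{sun2026}.

\begin{theorem}\label{thm:fdp}
Let $(\Sigma_p)$ be any convergent sequence, and let $p_1=p^{1-\beta+o(1)}$ with $\beta\in(0,1)$
non-exceptional. Suppose that, for some $\delta>0$ and $w_p\to\infty$, at least $\delta p_1$ signals
have $|\theta_j|\ge c_{\pi_1}+w_p$. Then there are events $E_p$ with $\limsup\P(E_p)\le e\alpha$ such
that
\[
\FDP=\one_{E_p}+\alpha\Lhat(\pi_1)\,\one_{E_p^c}+o_\P(1),\qquad \Lhat(\pi_1)\to Z_\beta\ \text{ in law}.
\]
Moreover, off $E_p$, the statistic $\alpha\Ghat(\tau\log p)/(\tau\log p)$ differs from the FDP by
$o_\P(1)$.
\end{theorem}

The positions and signs of the signals are arbitrary and may be aligned with the correlation
structure. On $E_p$ the nulls sustain the threshold by themselves, and the rejections far outnumber the
signals. Such an event is unavoidable whenever $\alpha Z_\beta$ can exceed one. Every limit law of
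$\FDP/\alpha$ is within $e\alpha$ of the law of $Z_\beta$ in total variation.

\section{Four examples}\label{sec:examples}

\paragraph{Equicorrelation.}
Let $\rho_{ij}=a/(2\log p)$ for $i\ne j$, with $a>0$. Then $\mu_{xy}=\delta_{\pm a}$ according to the
signs of the two tests, only the first field is present, and for $\beta<1/2$ Lemma~\ref{lem:crit}(a)
gives $Z_\beta=e^{-a\beta/2}\cosh(\sqrt{a\beta}\,\zeta_{11})$. If instead $\rho_{ij}=\rho>0$ is fixed,
then $Z_\beta=0$ by Lemma~\ref{lem:crit}(b), and the FDP is asymptotically $0$ or $1$.

\paragraph{Overlapping modules.}
Let each gene join $m$ of $n$ modules, chosen at random and with random signs, and let
$\varepsilon_j=m^{-1/2}\sum\pm F_k$, summed over its modules, with independent standard normal $F_k$.
Take $m\sim2\log p/a$ and $n\sim m^2/\lambda$. The scaled correlation of two genes tends to the law
$\mu$ of $a$ times a difference of independent Poisson$(\lambda/2)$ variables. The four correlations
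around a $4$-cycle of genes are asymptotically independent. Since $\|D\|_\square^4$ is at most the
$4$-cycle density of $D$, property (ii) holds with $\mu_{xy}\equiv\mu$, in probability over the draw of
the modules. The sum in Lemma~\ref{lem:crit}(a) has bounded mean for $\beta<1/2$. For such $\beta$,
\[
\log Z_\beta\sim N(-v/2,\,v),\qquad v=\lambda\{\cosh(a\beta)-1\}.
\]
Here $\kappa_1=0$, so the chaos of the limiting covariance would be the constant $1$. In fact every
even field is present, with $\kappa_l=\lambda a^l$. The mean squared correlation determines only the
leading term $\lambda a^2\beta^2/2$ of $v$. This term is the relative variance obtained by
extrapolating the dense-regime formula of \citet{sun2026}.

\paragraph{$1/f$ noise.}
Let $\rho_{ij}$ be proportional to $\sum_{k\le p/2}k^{-1}\cos\{2\pi k(i-j)/p\}$. Then $K_p$ converges
in measure to $\mp2\log|e^{2\pi is}-e^{2\pi is'}|$ on two copies of the circle. The convexity
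inequality and moment bounds of \citet{kahane1985} give uniform integrability for all $\beta<1$. So
$Z_\beta$ is the average of the chaos masses of a logarithmically correlated field and of its
negative. By the Fyodorov--Bouchaud formula \citep{remy2020}, each mass has the law of
$W^{-\beta}/\Gamma(1-\beta)$ with $W$ standard exponential. Thus $\P(Z_\beta>z)\asymp z^{-1/\beta}$:
the sparser the signals, the heavier the tail.

\paragraph{An exceptional exponent.}
Take $n=p^{b+o(1)}$ independent blocks of equal size, with identical noise within each block and
$0<b<1$. Then $nt\Lhat(t)$ is binomial. The limit of $\Lhat$ is $1$ for $\beta<b$ and $0$ for $\beta>b$,
but at $t=1/n$ it is Poisson. By Corollary~\ref{cor:laws}, the exponent $b$ has to be excluded.

\section{Discussion}

Theorem~\ref{thm:chaos} needs no structure because tests that survive to a given level cannot be
strongly tied to one another, and at any slightly less extreme level only pairs with correlation
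$O(1/\log p)$ matter. The effect of those pairs is carried entirely by Gaussian fields, with the
covariance \eqref{eq:kernel}.

The results are qualitative. They give no rate of convergence, and $\bstar$ is not given by a closed
formula in $\Sigma_p$. Theorem~\ref{thm:fdp} bounds the probability of $E_p$ but does not identify its
joint law with $Z_\beta$.

Open questions:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Must $\mu_{xy}$ be infinitely divisible on $\Omega_0^2$, as it is in our examples?
\item Which laws can occur at an exceptional exponent?
\item When does $E_p$ correspond in the limit to $\{\sup_{\beta'\le\beta}Z_{\beta'}\ge1/\alpha\}$?
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

We use four known results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item If $G$ is a centred Gaussian vector and $A$ is symmetric and convex, then
  $a\mapsto\P(G+a\in A)$ is even and log-concave, hence nonincreasing along rays from $0$
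  \citep{prekopa1973}.
\item If $g,g''$ are independent standard Gaussian vectors and $g'=rg+\sqrt{1-r^2}\,g''$ with $0<r<1$,
  then $\P(g\in A,\,g'\in E)\ge\{\P(g\in A)\P(g\in E)\}^{1/(1-r)}$ for Borel sets $A,E$. This is reverse
  hypercontractivity \citep{borell1982,mossel2006}.
\item Given $n$ kernels bounded by $1$ and a partition, there is a refinement, with a number of cells
  bounded in terms of $n$ and the original number, such that each kernel is within $1/n$ in cut norm
  of its average over products of cells \citep{frieze1999}.
\item For two-sided BH and every $\Sigma_p$ and $\theta$, $\P(\FDP\ge s)\le e\alpha/s$ for $0<s\le1$
  \citep[Theorem~2.1]{wei2026}.
\end{enumerate}

\paragraph{Lemma~\ref{lem:good}.}
Put $q(a)=\P(g+a\in A_B)$. Monotonicity in $\gamma$ follows from (F1), and monotonicity in $B$ is clear.
On $A_B$ we have $M_\gamma\le B/\omega_\gamma$ for each rational $\gamma$.

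(a) Let $\gamma=\gamma_0/2$. For $x,y\in S_p$, log-concavity gives $q(\gamma h_x+\gamma h_y)\ge1/B$. By
a Gaussian change of measure,
\[
(B/\omega_\gamma)^2\ge\E[M_\gamma^2\one_{A_B}]=\iint e^{\gamma^2K_p(x,y)}q(\gamma h_x+\gamma h_y)\,dx\,dy
\ge\frac1B\iint_{S_p^2}e^{\gamma^2K_p}.
\]
Since $q$ is even, $S_p$ is invariant under changing the sign of a test, so the same bound holds for
$-K_p$.

(b) Let $r=\gamma/\gamma_0$ and let $g'$ be as in (F2). Then
$g'+\gamma h_x=r(g+\gamma_0h_x)+\sqrt{1-r^2}\,g''$, so a change of measure in $g$ gives
\[
\int_0^1\P(g+\gamma_0h_x\in A_B,\ g'+\gamma h_x\in E)\,dx
=\E\big[M_{\gamma_0}\one\{g\in A_B,\,g'\in E\}\big]\le\frac B{\omega_{\gamma_0}}\P(g\in E).
\]
For $x\in S_p$ the integrand is at least $\{\P(g+\gamma h_x\in E)/B\}^{1/(1-r)}$ by (F2). Jensen's
inequality gives (b) with $C=B^2/\omega_{\gamma_0}$.

(c) By (F1), $k_x(s)=\P(A_B\mid\varepsilon_x=s)$ is nonincreasing in $|s|$. With $\xi\sim N(0,1)$,
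\[
q(\gamma_0h_x)=\E k_x(\gamma_0c+\xi)\ge\P(|\xi|\le1)\,k_x(u)\ge\tfrac12\P(A_B\mid\varepsilon_x\ge u).
\]
Integrating over $x\notin S_p$ gives $\E[N_u([0,1]\setminus S_p)\one_{A_B}]\le2/B$. Add
$\P(A_B^c)\le1/B$.

\paragraph{Lemma~\ref{lem:compact}.}
We follow the compactness argument of \citet{lovasz2010}. Enumerate the pairs $(\gamma,B)$, and a
countable dense subset $\{\psi_i\}$ of the unit ball of $C[-\infty,\infty]$. By (F3) there are nested
partitions $\mathcal P_{p,n}$ of the signed tests, with size bounded in terms of $n$, with two
properties. The first $n$ sets $S_p(\gamma,B)$ are unions of cells, and $\psi_i(K_p)$ is within $1/n$ of
its cell average for $i\le n$. Order the tests so that all cells are intervals.

Pass to a diagonal subsequence along which, for each $n$, the number of cells, their endpoints, their
membership in the sets and the cell averages converge. This gives (i). It also makes each
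$\psi_i(K_p)$ Cauchy in cut norm, hence convergent in that norm to its weak $L^2$ limit. By density
this extends to every $\psi$. The limits are linear and positive in $\psi$ and map $1$ to $1$. Applying
the Riesz representation theorem at almost every $(x,y)$, on a countable dense $\mathbb Q$-subspace,
gives $\mu_{xy}$.

\paragraph{Lemma~\ref{lem:crit}.}
Let $M_\gamma(T_p)$ be the integral defining $M_\gamma$, restricted to a set $T_p$, and suppose that it
is uniformly integrable. For rational $\gamma'\le\gamma$, (F1) gives
\[
\tfrac12|T_p\setminus S_p(\gamma',B)|\le\int_{T_p}\P(g+\gamma h_x\notin A_B)\,dx
=\E[M_\gamma(T_p)\one_{A_B^c}],
\]
which tends to $0$ as $B\to\infty$, uniformly in $p$. Hence $|\{\bstar\ge\gamma^2\}|\ge\limsup|T_p|$.
Since $\E M_\gamma(T_p)^2=\iint_{T_p^2}e^{\gamma^2K_p}$, this proves (a) and the sufficiency in (b).
Necessity is Lemma~\ref{lem:good}(a).

\paragraph{Proposition~\ref{prop:fields}.}
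Assume $|\Omega_0|>0$, since otherwise the empty family will do. The sets $S^d=S(1/d,d)$ increase to
$\Omega_0$, and each $S(\gamma,B)$ lies in one of them, up to null sets. In Steps 1--3 we fix $d$ and
replace $h_x$ by $0$ for $x\notin S_p(1/d,d)$. Then $K_p$ is bounded in every $L^q$, and (ii) holds with
$\mu_{xy}$ replaced by $\delta_0$ off $S^d\times S^d$. Let $m_k(x,y)$ and $\kappa_l(x,y)$ be the moments
and cumulants of this local law, and write $\kappa_lf(x)=\int\kappa_l(x,y)f(y)\,dy$.

\emph{Step 1 (the statistics).} Fix a dyadic partition of $[0,1]$. Let $X$ be uniform on $[0,1]$. Given
$X$, let $X^1,X^2,\dots$ be independent and uniform on the cell containing $X$, and put
$H=h_{X^1}+\dots+h_{X^n}$. For bounded $f$ and fixed $g$, define
\[
U_f(g;s,n)=\E\big[f(X)\exp\{sH^\top g-s^2|H|^2/2\}\big].
\]
The coefficient of $s^l$ in the exponential is a homogeneous polynomial of degree $l$ in $H$. Its
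expectation is therefore a polynomial in $n$ of degree at most $l$. Let $T_{l,f}(g)$ be the coefficient
of $s^ln$ in $U_f$. It is a polynomial in $g$ of degree at most $l$.

\emph{Step 2 (joint moments).} Let $x,y$ be independent and uniform on $[0,1]$. Let
$\varphi=\varphi_1(x)\varphi_2(y)$ with $\varphi_1,\varphi_2\in\bigcap_{q<\infty}L^q$, and let
$v_i=a_ih_x+a_i'h_y$. Using independent copies $(X_i,H_i)$ and integrating over $g$,
\[
\E\Big[\varphi\prod_{i=1}^rU_{f_i}(g+v_i;s_i,n_i)\Big]
=\E\Big[\varphi\prod_if_i(X_i)\exp\Big\{\sum_{i<j}s_is_jH_i^\top H_j+\sum_is_iH_i^\top v_i\Big\}\Big].
\]
Expand in $s_1,\dots,s_r$ and sum over the cells containing the $X_i$. Each coefficient becomes a finite
sum of integrals in the variables $X_i^a,x,y$. Each integrand is a product of functions of one
variable and of powers $K_p^k$, with at most one power for each pair of variables.

As $p\to\infty$, each $K_p^k$ may be replaced by $m_k$. Indeed, by H\"older's inequality and the $L^q$
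bounds we may first truncate all factors. We then replace the kernels one at a time. With the other
variables fixed, the rest of the integrand is a product of bounded functions of the two variables
separately, so the error is controlled by the cut norm.

Next let the mesh of the partition tend to $0$. The pairs $(X_i^a,X_j^b)$ and $(X_i,X_j)$ are both uniform
on $[0,1]^2$, and their distance tends to $0$. Approximating $m_k$ by continuous functions shows that
$m_k(X_i^a,X_j^b)-m_k(X_i,X_j)\to0$ in every $L^q$, and likewise for pairs involving $x$ or $y$. Now
$\sum_ks^km_k/k!=\exp C_s$ as formal power series, where $C_s=\sum_ls^l\kappa_l/l!$. So the iterated
limit is, coefficient by coefficient,
\begin{equation}\label{eq:gen}
\E\Big[\varphi\prod_if_i(X_i)\exp\Big\{\sum_{i<j}n_in_jC_{s_is_j}(X_i,X_j)
+\sum_in_i\big[C_{s_ia_i}(X_i,x)+C_{s_ia_i'}(X_i,y)\big]\Big\}\Big].
\end{equation}

\emph{Step 3 (Wick's formula).} The coefficient of $\prod_is_i^{l_i}$ is a polynomial of bounded degree in
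the $n_i$ that converges at all positive integers. Hence its coefficient of $\prod_in_i$ converges
too. In \eqref{eq:gen} that coefficient is a sum over partitions of $\{1,\dots,r\}$ into pairs and
singletons. A pair $\{i,j\}$ contributes $\one\{l_i=l_j\}\langle f_i,\kappa_{l_i}f_j\rangle/l_i!$. A
singleton $\{i\}$ contributes
\[
\eta_i=\{a_i^{l_i}\kappa_{l_i}f_i(x)+a_i'^{\,l_i}\kappa_{l_i}f_i(y)\}/l_i!.
\]
Taking all $v_i=0$, the joint moments of the $T_{l,f}$ tend to those given by Wick's formula. In
particular $\langle f,\kappa_lf\rangle\ge0$, as a limit of second moments.

Now fix $T=T_{l,f}$ and $v=ah_x+a'h_y$, with singleton term $\eta$, and put
$\sigma^2=\langle f,\kappa_lf\rangle/l!$. The same formula gives $\E T(g+v)^2\to\sigma^2+\E\eta^2$. Both
$\E[T(g+v)T(g)]$ and $\E T(g)^2$ tend to $\sigma^2$, while $\E[\eta T(g+v)]\to\E\eta^2$ and
$\E[\eta T(g)]\to0$. Therefore
\begin{equation}\label{eq:shift}
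\E\{T(g+v)-T(g)-\eta\}^2\to0 .
\end{equation}

\emph{Step 4 (coordinates).} Return to the unmodified kernels $\kappa_l$. Take a countable family of
bounded functions, each supported in some $S^d$, that contains a dense subset of every $L^2(S^d)$. By
Step 3 the form $\langle f,\kappa_lf'\rangle$ is positive semidefinite on its span. Gram--Schmidt,
discarding null vectors, gives an orthonormal system $f_{li}$; put $e_{li}=\kappa_lf_{li}$. By Bessel's
inequality and Parseval's identity, the partial sums of $\sum_ie_{li}\otimes e_{li}$ lie between $0$ and
$\kappa_l$ as operators on $L^2(S^d)$, and converge weakly to $\kappa_l$. Their Hilbert--Schmidt norms
are thus at most that of $\kappa_l$, so they converge in norm. This is (a).

Put $\zeta^p_{li}=\sqrt{l!}\,T_{l,f_{li}}$. By a diagonal argument, let $d\to\infty$ and the mesh tend to
$0$ so slowly with $p$ that three things hold: all joint moments converge, \eqref{eq:shift} holds for
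all $l,i$ and all integers $a,a'$, and $|\Omega_0\setminus S_p(1/d,d)|\to0$. The method of moments gives
(b). Statement (c) holds for integer $a,a'$. It extends uniformly to bounded sets because both sides
are polynomials of degree at most $l$ in $(a,a')$.

\paragraph{Lemma~\ref{lem:kernel}.}
The first part is a quantitative form of the Hilbert--Schmidt property in \citet{shamov2016}. It
suffices to work on $S=S(\gamma_0,B)$ with $\gamma_0>\sqrt\beta$, since these sets increase to
$\Omega_\beta$. Choose $\gamma\in(\sqrt\beta,\gamma_0)$. Fix $l$ and $m$, and let
\[
Y=(\gamma^le_{li}/\sqrt{l!})_{i\le m},\qquad Q=\int_SYY^\top dx,\qquad
\chi=(\tr Q^2)^{1/2}=\|Y(x)^\top Y(y)\|_{L^2(S^2)}.
\]
If $\chi>0$, put $\Theta(\zeta)=(\zeta^\top Q\zeta-\tr Q)/\chi$, in the corresponding coordinates of $\zeta$.
Diagonalizing $Q$ gives $\E e^{\Theta/4}\le e^{1/8}$, so $\P(\Theta>s)\le2e^{-s/4}$. Apply
Lemma~\ref{lem:good}(b) to $\{\Theta(\zeta^p)>s\}$ and let $p\to\infty$, using
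Proposition~\ref{prop:fields}(b) and (c). Integrating over $s$,
\[
\chi=\int_S\E\,\Theta(\zeta+Y(x))\,dx\le C\int_0^\infty(2e^{-s/4})^{1-\gamma/\gamma_0}\,ds .
\]
The right side does not depend on $l$ or $m$. Hence $\gamma^{2l}\|\kappa_l\|_{L^2(S^2)}/l!$ is bounded, and
by dominated convergence in $l$, $Y_m(x)^\top Y_m(y)\to\sum_l\beta^l\kappa_l/l!$ in $L^2(S^2)$.

For almost every $(x,y)$ the series $\sum_ls^l\kappa_l/l!$ has radius of convergence greater than
$\beta$. So does its exponential, which is the moment series of $\mu_{xy}$. The even terms show that
$\int\cosh(\beta k)\,\mu_{xy}(dk)<\infty$, and the last equality in \eqref{eq:kernel} follows.

\paragraph{Theorem~\ref{thm:chaos}.}
Let $\gamma=\sqrt\beta$ and $u=c_{t_p}$, so that $u/c\to\gamma$. In Steps 1--4 we fix a rational
$\gamma_0>\gamma$ and $B$. Write $S_p=S_p(\gamma_0,B)$, $S=S(\gamma_0,B)$ and $N^p=N_u(S_p)$. Let
$Z^m(\zeta)$ be the integral in \eqref{eq:Z} taken over $S$. It is a continuous function of finitely many
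coordinates, with mean $|S|$. Define a measure of total mass $|S_p|$ on pairs $(x,g)$ by
\[
\E^*\Psi=\E\int_{S_p}\Psi(x,g)\,N_u(dx).
\]
Under $\P^*$ the point $x$ is spread uniformly over $S_p$, and $g$ is conditioned on $\varepsilon_x\ge u$.

\emph{Step 1 (conditioning is a shift).} By Gaussian regression, $g$ conditioned on $\varepsilon_x\ge u$
can be written as $g^0+ah_x$. Here $g^0$ is standard Gaussian and
$a=\{\xi-\varepsilon_x(g^0)\}/c$, where $\xi$ is an independent standard normal variable conditioned on
$\xi\ge u$. So $a\to\gamma$ in probability.

For two tests with correlation $\rho=K_p(x,y)/c^2$, the ratio of the joint density to the product
density is
\[
(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho ss'-\rho^2(s^2+s'^2)}{2(1-\rho^2)}\Big\}.
\]
Suppose $|K_p|$ is bounded. Then the ratio is $e^{\beta K_p}+o(1)$ for $s,s'\in[u,u+1]$. It is at most
$2e^{|\rho|(s^2+s'^2)}$ everywhere, so the rest of $[u,\infty)^2$ has probability $o(\Phib(u)^2)$. Thus,
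uniformly for bounded $|K_p|$,
\begin{equation}\label{eq:pair}
\Lambda_p(x,y):=\frac{\P(\varepsilon_x\ge u,\ \varepsilon_y\ge u)}{\Phib(u)^2}=e^{\beta K_p(x,y)}+o(1).
\end{equation}
By regression again, $g$ conditioned on both exceedances can be written as $g^0+ah_x+a'h_y$, with
$(a,a')\to(\gamma,\gamma)$ in probability, uniformly for bounded $|K_p|$. Finally, $\Lambda_p$ is
nondecreasing in $K_p$, by Slepian's inequality.

\emph{Step 2 (strongly correlated pairs are negligible).} For $T>0$ let
$R_T=N_u(\{y:K_p(x,y)>T\})$. Fix $\gamma<\gamma_1<\gamma_2<\gamma_0$ and put
$u'=u+(\gamma_2-\gamma_1)T/c$. If $a\le\gamma_1$ and $K_p(x,y)>T$, then $\varepsilon_y(g^0+ah_x)\ge u$
implies $\varepsilon_y(g^0+\gamma_2h_x)\ge u'$. Since $\Phib(u')\le e^{-u(u'-u)}\Phib(u)$, on
$\{a\le\gamma_1\}$ we have
\[
R_T\le e^{-(u/c)(\gamma_2-\gamma_1)T}\,\widetilde N,
\]
where $\widetilde N$ is $N_{u'}([0,1])$ evaluated at $g^0+\gamma_2h_x$. By Markov's inequality and
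Lemma~\ref{lem:good}(b), $\P^*(\widetilde N>s)\le Cs^{-(1-\gamma_2/\gamma_0)}$. Hence
\begin{equation}\label{eq:far}
\lim_{T\to\infty}\limsup_p\E^*\min\{1,R_T\}=0 .
\end{equation}
The part of $N^p$ that comes from $K_p(x,y)\le T$ has $\E^*$-mean at most $e^{\beta T}+o(1)$. So $N^p$ is
tight under $\P^*$. As $\P^*(N^p>s)=\E[N^p\one\{N^p>s\}]$, the sequence $N^p$ is uniformly integrable.
Let $(N,\zeta)$ be any subsequential limit in law of $(N^p,\zeta^p)$. Then $\E N=|S|$.

\emph{Step 3 (a weighted second moment).} Fix $\delta\in(0,1)$. Let $F=1/(Z^m+\delta)$, which is bounded
and continuous, and let
\[
D_m=\big\{(x,y)\in S^2:e^{C_\beta(x,y)}\le(1+\delta)e^{Y_m(x)^\top Y_m(y)}\big\}.
\]
By Lemma~\ref{lem:kernel}, $|S^2\setminus D_m|\to0$. Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to $1$
on $[-T,T]$ and to $0$ outside $[-T-1,T+1]$. Put
\[
N'=\int_{S_p}\psi(K_p(x,y))\one_{D_m}(x,y)\,N_u(dy)\le N^p .
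\]
Then
\[
\E^*[N'F(\zeta^p)]=\iint_{S_p^2\cap D_m}\psi(K_p)\Lambda_p\;
\E[F(\zeta^p)\mid\varepsilon_x\ge u,\,\varepsilon_y\ge u]\,dx\,dy .
\]
By Step 1 and Proposition~\ref{prop:fields}(b) and (c), the conditional expectation may be replaced by
$\E F(\zeta+Y_m(x)+Y_m(y))$ at a cost of $o(1)$. By \eqref{eq:pair} and (ii), the bounded kernels
$\psi(K_p)\Lambda_p$ converge weakly to $\int\psi(k)e^{\beta k}\mu_{xy}(dk)$, which is at most
$e^{C_\beta(x,y)}$ on $S^2$. The definition of $D_m$ and a Gaussian change of measure now give
\begin{align*}
\lim_p\E^*[N'F(\zeta^p)]&\le(1+\delta)\iint_{S^2}e^{Y_m(x)^\top Y_m(y)}\,\E F(\zeta+Y_m(x)+Y_m(y))\,dx\,dy\\
&=(1+\delta)\,\E\frac{(Z^m)^2}{Z^m+\delta}\ \le\ (1+\delta)|S| .
\end{align*}
The pairs not fully counted in $N'$ have $K_p>T$, or $K_p<-T$, or else lie outside $D_m$. So $N^p-N'$ is
at most $R_T$ plus a term with $\E^*$-mean at most
$e^{-\beta T}+e^{\beta T}|S^2\setminus D_m|+o(1)$. Also
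\[
\min\{N^pF,2\}\le N'F+\min\{(N^p-N')/\delta,\,2\}.
\]
Apply $\E^*$ and let $p\to\infty$, then $m\to\infty$, then $T\to\infty$. Fatou's lemma and \eqref{eq:far}
yield
\begin{equation}\label{eq:weighted}
\limsup_m\E\Big[N\min\Big\{\frac N{Z^m+\delta},\,2\Big\}\Big]\le(1+\delta)|S| .
\end{equation}

\emph{Step 4 (identification).} For $s\ge0$ we have $\min\{(s-1)^2,1\}=s\min\{s,2\}-2s+1$. Put
$W=Z^m+\delta$ and $s=N/W$, multiply by $W$ and take expectations. By \eqref{eq:weighted},
\[
\limsup_m\E\big[W\min\{(N/W-1)^2,1\}\big]\le(1+\delta)|S|-2|S|+|S|+\delta\le2\delta .
\]
Since $\E W\le2$, the Cauchy--Schwarz inequality gives $\limsup_m\E(W-N)_+\le2\sqrt\delta$. Because
$\E Z^m=\E N$, we have $\E|Z^m-N|=2\E(Z^m-N)_+\le2\E(W-N)_+$. As $\delta$ is arbitrary, $Z^m\to N$ in $L^1$.
Thus $N$ equals $Z(S):=\lim_mZ^m(\zeta)$ for every subsequential limit, and
$(N^p,\zeta^p)\to(Z(S),\zeta)$ in law.

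\emph{Step 5 (the remaining tests).} Fix $\delta>0$ and choose $S$ as above with
$|\Omega_\beta\setminus S|\le\delta$. For every $m$ the integral in \eqref{eq:Z} is within $\delta$ of $Z^m$
in $L^1$. As $\delta$ is arbitrary, \eqref{eq:Z} converges in $L^1$, and $\E|Z_\beta-Z(S)|\le\delta$.

Since $\beta$ is not exceptional, there is a rational $\gamma'<\gamma$ with
$|\{\bstar\ge\gamma'^2\}\setminus\Omega_\beta|\le\delta$. Take $B'\ge\max\{2,1/\delta\}$. Then
$\lim_p|S_p(\gamma',B')\setminus S_p|\le2\delta$, and Lemma~\ref{lem:good}(c) applies to the complement of
$S_p(\gamma',B')$ for large $p$. Hence $\limsup_p\E\min\{1,\Lhat(t_p)-N^p\}\le5\delta$. Let $\delta\to0$.

\paragraph{Corollary~\ref{cor:laws}.}
By Proposition~\ref{prop:fields}(a), $\mu_{xy}=\delta_0$ almost everywhere on $\Omega_\beta^2$ if and only
if all $e_{li}$ vanish almost everywhere on $\Omega_\beta$. In that case \eqref{eq:Z} equals
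$|\Omega_\beta|$. Otherwise some $Y=\beta^{l/2}e_{li}/\sqrt{l!}$ has constant sign, say positive, and lies
in $[a,1/a]$ on a subset of $\Omega_\beta$ of positive measure, for some $a>0$. By the $L^1$ convergence,
there is $a'>0$ such that on $\{\zeta_{li}>0\}$
\[
\E[Z_\beta\mid\zeta_{li}]=\int_{\Omega_\beta}e^{Y\zeta_{li}-Y^2/2}\,dx\ge a'e^{a\zeta_{li}} .
\]
Jensen's inequality gives $\E Z_\beta^n\ge\frac12a'^{\,n}e^{a^2n^2/2}$.

\paragraph{Theorem~\ref{thm:fdp}.}
Let $t_0=\alpha\delta\pi_1/2$. Since $c_{t_0}-c_{\pi_1}\to0$, each of the large signals has a $p$-value at
most $t_0$ with probability tending to one, uniformly. By Markov's inequality, with probability tending
to one at least half of them do. Then $\alpha\Ghat(t_0)\ge t_0$, so $\tau\ge t_0$.

Fix $B$. Apply Theorem~\ref{thm:chaos} on a fine geometric grid in $[t_0,B\pi_1]$, and interpolate using
the monotonicity of $t\Lhat(t)$. This gives
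\[
\sup_{t_0\le t\le B\pi_1}\big\{|\Lhat(t)-\Lhat(\pi_1)|+|\Lhat(t\log p)-\Lhat(\pi_1)|\big\}\to0
\quad\text{in probability}.
\]
The same holds for some $B=B_p\to\infty$ with $B_p\pi_1\to0$. Let $E_p=\{\tau>B_p\pi_1\}$. On $E_p$ there
are more than $B_pp_1/\alpha$ rejections, so $\FDP\ge1-\alpha/B_p$, and (F4) gives
$\limsup\P(E_p)\le e\alpha$.

Off $E_p$, the number of false rejections differs from $p\tau\Lhat(\tau)$ by at most the number of signals
with $2\Phib(|\varepsilon_j|)\le B_p\pi_1$. That number has mean $p_1B_p\pi_1=o(pt_0)$. Dividing by
$p\tau/\alpha$ gives $\FDP=\alpha\Lhat(\tau)+o_\P(1)=\alpha\Lhat(\pi_1)+o_\P(1)$. Finally
$|\Ghat(t)/t-\Lhat(t)|\le\pi_1/t$ for every $t$, and this is $o_\P(1)$ at $t=\tau\log p$.

\end{document}
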